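\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample Complexity of Gradient Descent in Linear Prediction:\\ From One Output to Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples full-batch Gradient Descent (GD) needs in order to learn a linear predictor with $k$ outputs under a convex and Lipschitz loss. With its standard tuning, GD was known to need at most $O(k/\eps^2)$ examples for excess risk $\eps$, while the best lower bound was $\Omega(k/\eps+1/\eps^2)$. First, we show that the answer is $\widetilde\Theta(k/\eps^2)$. Second, we characterize the risk of optimally tuned GD for every number of outputs, examples and iterations, up to a subpolynomial factor. Additional iterations lower the sample complexity to about $\sqrt k/\eps^2$, where it stays until their number reaches $1/\eps^4$. In particular, $n$ iterations suffice for the optimal risk $O(1/\sqrt n)$ from $n$ examples when $k=1$, but $\Omega(n^2)$ iterations are necessary already for some $k=n^{o(1)}$. Both lower bounds use a black-box transformation that makes GD on one fixed convex loss follow a sample-dependent sequence of losses.
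\end{abstract}

\section{Introduction}

Multiclass classification, multi-label learning and structured prediction are commonly solved by fitting a matrix $W\in\R^{k\times m}$ to losses of the form
\[
(x,y)~\mapsto~\ell(Wx,y),
\]
where $\ell$ is convex and Lipschitz in the $k$ predicted values. The most basic way to fit $W$ is to run Gradient Descent (GD) on the average loss over a sample. Its training error is well understood and does not depend on $k$. Its population error is understood only at two extremes.

For $k=1$, GD is statistically optimal: it reaches excess risk $\eps$ with $O(1/\eps^2)$ examples and $O(1/\eps^2)$ iterations. \citet{als} showed that, up to logarithms, this holds even without a norm constraint. For unrestricted $k$, the model contains all of Stochastic Convex Optimization (SCO). There, GD needs $\Theta(1/\eps^4)$ iterations to learn from a dimension-independent number of examples \citep{bfgt,akl}.

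Between these extremes the known bounds are polynomially far apart. With the standard tuning, uniform convergence shows that $O(k/\eps^2)$ examples suffice \citep{maurer}. \citet{sk} showed that the worst empirical risk minimizer (ERM) needs this many, up to logarithms, but that does not tell us whether GD finds such a minimizer. For GD itself, the best lower bound that we know of comes from $k$-dimensional SCO and is $\Omega(k/\eps+1/\eps^2)$ \citep{livni}. That route cannot go further, since in $k$-dimensional SCO every ERM learns from $\widetilde O(k/\eps+1/\eps^2)$ examples \citep{cly}. It thus remained possible that GD is statistically optimal for all $k\le 1/\eps$. It was also unknown how the number of iterations passes from $1/\eps^2$ to $1/\eps^4$ as $k$ grows. In this work we resolve both questions.

\subsection{Our contributions}

We characterize the worst-case excess risk of GD with $n$ examples, any step size $\eta$, and any number of iterations $T\le n^2$. Our results are the following.

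\begin{enumerate}[label=(\roman*)]
\item With the standard step size $\eta=1/\sqrt T$ and $k\le n$, the excess risk is $\widetilde\Theta(1/\sqrt T+\sqrt{k/n})$. The sample complexity is therefore $\widetilde\Theta(k/\eps^2)$, the same as that of the worst ERM.

\item With the best step size, and for all $k,n,T$, the excess risk is
\[
\frac1{\sqrt n}+\frac1{\sqrt T}+\min\Big\{\frac1T,\ \frac{k}{n\min\{n,T\}}\Big\}^{1/4}
\]
up to a factor $n^{o(1)}$. Moreover, $n^{o(1)}$ outputs already force $\Omega(n^2)$ iterations for risk $O(1/\sqrt n)$, with no subpolynomial loss in the number of iterations.

\item We give a black-box transformation that takes a sample-dependent sequence of losses from a finite family $Q$ and produces one fixed convex loss on which GD follows this sequence. It costs $O(\log(|Q|T))$ additional outputs.
\end{enumerate}

In terms of accuracy, and up to subpolynomial factors, a budget of $1/\eps^2\lesssim T\ll1/\eps^4$ iterations gives sample complexity
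\[
\max\Big\{\frac{k}{\eps^4T},\ \frac{\sqrt k}{\eps^2}\Big\}.
\]
Iterations can thus be traded for examples until $T\approx\sqrt k/\eps^2$. Further iterations bring no gain until $T\approx1/\eps^4$, where the sample complexity drops to $1/\eps^2$.

These are worst-case results, and the hard losses are non-smooth. We do not determine whether the subpolynomial factor is needed, nor the risk for arbitrary step sizes when $T>n^2$, where tuned GD is already optimal.

\subsection{Additional related work}

\paragraph{Vector-valued prediction.}
\citet{ms} showed that uniform convergence can fail for convex linear prediction with many outputs, although stochastic gradient descent learns at the optimal rate. \citet{sk} obtained the tight ERM bound, in a model with a reference matrix in place of labels, and embedded SCO in that model. We use two of their devices: spreading a labeling over $n/k$ columns, and selecting one of many convex losses by a maximum that reads an index from additional outputs. For losses that are Lipschitz in $\ell_\infty$, such as the cross-entropy, the dependence on $k$ is only logarithmic \citep{lei}.

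\paragraph{Upper bounds for GD.}
\citet{bfgt} bounded the generalization error of non-smooth GD by $O(\eta\sqrt T+\eta T/n)$ through stability. \citet{als} observed that GD stays near its population trajectory and applied uniform convergence around that trajectory. Our upper bound only combines these arguments with the contraction inequality of \citet{maurer}. The new result is that their minimum is tight.

\paragraph{Lower bounds for GD in SCO.}
\citet{akl} proved an $\Omega(\min\{1,\eta\sqrt T\})$ lower bound in exponential dimension, and \citet{ssk} reduced the dimension to a polynomial. In dimension $k\le n$, \citet{livni} proved the bound $\Omega\big(\frac kn\min\{1,\eta\sqrt{\min\{T,k^3\}}\}\big)$. Recently, \citet{bl} proved lower bounds for long runs in dimension $\Omega(n+T^{1/3})$. From this line of work we take the idea of recording the sample in the iterate \citep{ssk,livni}, as well as the nearly orthogonal vectors of \citet{feldman}.

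\paragraph{Other techniques.}
Rotating a vector by many small projections is the mechanism of the quantum Zeno effect \citep{zeno}, and was used for continual linear regression by \citet{evron}. Our second construction is a hash tree \citep{merkle} whose hash function is a low-density parity-check matrix \citep{gallager}.

\section{Problem Setup and Basic Definitions}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $n\ge3$, logarithms are natural unless indicated, and
\[
B=\big\lceil\exp\sqrt{\log n\,\log\log n}\,\big\rceil=n^{o(1)}.
\]
For a continuously differentiable convex $\phi\ge0$, its \emph{truncation} is $p\mapsto\inf_{p'}\{\phi(p')+\|p-p'\|\}$. The truncation is convex and $1$-Lipschitz, lies between $0$ and $\phi$, and equals $\phi$ on the open set where $\|\nabla\phi\|<1$.

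\paragraph{Linear prediction.}
An instance consists of a distribution $\D$ over examples $z=(x,y)$, with $x\in\R^m$ and $\|x\|\le1$, and convex $1$-Lipschitz losses $\ell(\cdot,y):\R^k\to\R$. The dimension $m$ and the label set are arbitrary. For a sample $S=(z_1,\dots,z_n)\sim\D^n$, the population and empirical losses are
\[
L(W)=\E_{\D}[\ell(Wx,y)],\qquad \widehat L(W)=\frac1n\sum_{i=1}^n\ell(Wx_i,y_i).
\]
In our constructions the label identifies the example, so we write $\ell(\cdot,z)$ for its loss and $x_z$ for its feature vector.

\paragraph{Gradient Descent.}
Let $\Pi$ be the projection onto the unit Frobenius ball. GD starts at $W_0=0$ and iterates
\[
W_{t+1}=\Pi\Big(W_t-\frac\eta n\sum_{i=1}^n g_{t,i}\,x_i^\top\Big),\qquad g_{t,i}\in\partial\ell(W_tx_i,y_i),
\]
with subgradients chosen by a fixed measurable rule. It returns $\overline W=\frac1T\sum_{t=1}^TW_t$. We study
\[
\risk=\risk(k,n,\eta,T)=\sup\Big\{\E_S\,L(\overline W)-\min_{\|W\|_F\le1}L(W)\Big\},
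\]
where the supremum is over instances with $k$ outputs. This quantity is nondecreasing in $k$, since a loss may ignore outputs.

\paragraph{Codebooks.}
A \emph{codebook} is a family of unit vectors whose pairwise inner products have absolute value at most $1/8$. Codebooks of size $N\ge2$ exist in dimension $\lceil256\log N\rceil$: normalized random sign vectors work, by Hoeffding's inequality and a union bound.

\section{Sample Complexity of GD in Linear Prediction}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\eta>0$ and $T\le n^2$, and define
\[
\Psi=\min\bigg\{\eta\sqrt T,\ \sqrt{\frac kn}\,\min\Big\{1,\ \eta\sqrt T+\frac{\eta T}{\sqrt n}\Big\}\bigg\},
\qquad
\mathcal R=\min\Big\{1,\ \eta+\frac1{\eta T}+\Psi\Big\}.
\]
Then $\mathcal R/\Lambda\lesssim\risk\lesssim\mathcal R$, where $\Lambda=\log^{5/2}n$ if $T\le n$ or $\eta\sqrt T\ge1$, and $\Lambda=B^8$ otherwise.
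\end{theorem}

The upper bound and three elementary lower bounds follow from known arguments, which we give in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:upper}
For all $k,n,\eta,T$,
\[
\risk\lesssim\eta+\frac1{\eta T}+\min\bigg\{\eta\sqrt T+\frac{\eta T}n,\ \sqrt{\frac kn}\,\min\Big\{1,\ \eta\sqrt T+\frac{\eta T}{\sqrt n}\Big\}\bigg\}.
\]
\end{lemma}

\begin{lemma}\label{lem:basic}
For all $k,n,\eta,T$, we have $\risk\gtrsim\min\{1,\ \eta+1/(\eta T)+1/\sqrt n\}$.
\end{lemma}

The main work lies in two further lower bounds, proved in Sections~\ref{sec:short} and~\ref{sec:long}.

\begin{lemma}\label{lem:short}
If $k\le n$ and $T\le n^2$, then $\risk\gtrsim\sqrt{k/n}\,\min\{1,\eta\sqrt T\}/\log^{5/2}n$.
\end{lemma}

\begin{lemma}\label{lem:long}
If $k\le n$ and $\sqrt n\le T\le n^2$, then
$\risk\gtrsim\min\big\{\eta\sqrt T,\ B^{-8}\sqrt{k/n}\,\min\{1,\eta T/\sqrt n\}\big\}$.
\end{lemma}

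\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T\le n^2$ we have $\eta T/n\le\eta\sqrt T$, so the upper bound follows from Lemma~\ref{lem:upper} and $\risk\le2$. For the lower bound we may assume $k\le n$, since $\min\{1,\Psi\}$ is the same for all $k\ge n$. By Lemma~\ref{lem:basic}, it suffices to show $\risk\gtrsim\Psi/\Lambda$. If $T\le n$ or $\eta\sqrt T\ge1$, then $\Psi\le2\sqrt{k/n}\min\{1,\eta\sqrt T\}$ and Lemma~\ref{lem:short} applies. Otherwise $\eta\sqrt T\le\eta T/\sqrt n$ and Lemma~\ref{lem:long} applies.
\end{proof}

Optimizing the step size gives the following; the calculation appears in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:tuned}
For all $k,n,T$, up to a factor $O(B^8)$,
\[
\inf_{\eta>0}\risk(k,n,\eta,T)\quad\text{equals}\quad\frac1{\sqrt n}+\frac1{\sqrt T}+\min\Big\{\frac1T,\ \frac k{n\min\{n,T\}}\Big\}^{1/4}.
\]
Moreover, for every $C>0$ there is $c>0$ such that, for all large $n$, all $k\ge B^{18}$ and all $\eta$, the inequality $\risk\le C/\sqrt n$ implies $T\ge cn^2$.
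\end{corollary}

\section{Black-box Transformation from Programs to Convex Losses}\label{sec:transform}

In this section we show that a lower bound construction may change the loss from step to step, as a function of the sample, as long as the changing part has values of order $\eta$.

\subsection{The transformation}

Fix $n,\eta,T$, and a finite set $Z$ of examples with a distribution $\D$. A \emph{programmed instance} with $k_0$ outputs has the following parts.
\begin{enumerate}[label=(\roman*)]
\item A convex, $3$-Lipschitz \emph{base loss} $h(\cdot,z):\R^{k_0}\to\R$. We write $L_h(V)=\E_\D[h(Vx_z,z)]$.
\item A set $Z_1\subseteq Z$ of \emph{controlled} examples, with $\ip{x_z}{x_{z'}}>0$ for all $z,z'\in Z_1$.
\item A finite set $Q$ of \emph{instructions}. Each $q\in Q$ specifies convex $1$-Lipschitz functions $f_q(\cdot,z)$ on $\R^{k_0}$, which vanish for $z\notin Z_1$. The \emph{idle} instruction has $f_q\equiv0$.
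\item A \emph{program}, which assigns instructions $q_0(U),\dots,q_T(U)$ to every multiset $U$ of at most $n$ controlled examples. The first two are idle.
\end{enumerate}
Given a sample $S$, let $S_1$ be the multiset of its controlled examples and let $\bar x=\frac1n\sum_{z\in S_1}x_z$. The programmed iterates are $V_0=0$ and
\begin{equation}\label{eq:prog}
V_{t+1}=V_t-\frac\eta n\sum_{i=1}^n\big(\nabla h+\nabla f_{q_t(S_1)}\big)(V_tx_i,z_i)\,x_i^\top ,
\end{equation}
with average $\overline V=\frac1T\sum_{t=1}^TV_t$. We call $S$ \emph{admissible} if these gradients exist and, for all $t\le T$, $q\in Q$ and $z\in Z_1$,
\begin{equation}\label{eq:adm}
\|V_t\|_F\le\tfrac12,\qquad \ip{\bar x}{x_z}\ge\tfrac12,\qquad 0\le f_q(V_tx_z,z)\le\tfrac\eta8 .
\end{equation}

\begin{theorem}\label{thm:transform}
Let $\eta\le1/4$. For every programmed instance there is a convex $6$-Lipschitz loss $\ell$ with $k_0+O(\log(2|Q|T))$ outputs such that the following holds for every admissible $S$. GD on $\ell$ queries only points of differentiability and never uses the projection, the first $k_0$ rows of $W_t$ equal $V_t$, and
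\[
L(\overline W)-L(0)\ge L_h(\overline V)-L_h(0)-\eta .
\]
\end{theorem}

We first describe the idea. Additional outputs hold a codeword of length about $\eta$ that names the current instruction, and a maximum decodes it. The gradient of the winning term erases this codeword and writes the next one. Consecutive codewords lie in orthogonal subspaces, so all candidates for the next codeword are exactly tied. One more output holds a fingerprint of the sample, which breaks the tie.

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
Take a codebook $\{u_{t,q}:2\le t\le T,\ q\in Q\}$ in which even and odd $t$ use disjoint coordinates. Put $u_t(U)=u_{t,q_t(U)}$ for $t\ge2$, and $u_0(U)=u_1(U)=0$.

\emph{The fingerprint.} For $\beta\in\R^{Z_1}$ and $\delta\ge0$, define $\rho_t=\rho_t(U)\in\R^m$ by
\[
\rho_0=0,\qquad\rho_{t+1}=\rho_t-\frac\eta n\sum_{z\in U}\big(\delta\ip{\rho_t}{x_z}-\beta_z\big)x_z,
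\]
and let $\theta_t(U,z)=\ip{\rho_t(U)}{x_z}$. When $\delta=0$, this equals $\frac{t\eta}n\sum_{z'\in U}\beta_{z'}\ip{x_{z'}}{x_z}$. The inner products are positive. Hence, for $\beta$ outside finitely many hyperplanes, $U\mapsto\theta_t(U,z)$ is injective for every $t\in[T]$ and $z\in Z_1$. By continuity this remains true for some $\delta\in(0,1]$. In particular, $\theta_1(U,z)\ne0$ for nonempty $U$. Since $\rho_t$ is linear in $\beta$, we can scale $\beta$ so that always $|\beta_z|\le1$ and $\|\rho_t(U)\|\le\eta/2$.

\emph{The loss.} Write a prediction as $(p,c,r)$, where $p\in\R^{k_0}$, $c$ lies in the space of the codebook, and $r\in\R$. For $z\in Z_1$, nonempty $U$ and $0\le s<T$, let
\[
P_{U,s}(p,c,r;z)=\ip{u_s(U)-u_{s+1}(U)}{c}+F_{U,s}(p,z)+\delta\Big(\theta_s(U,z)\,r-\tfrac12\theta_s(U,z)^2\Big),
\]
where $F_{U,s}=\eta/4$ for $s\le1$, and $F_{U,s}=f_{q_s(U)}$ for $s\ge2$. Define
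\[
\ell((p,c,r),z)=h(p,z)-\beta_zr+\max\Big\{0,\ \max_{U,s}P_{U,s}(p,c,r;z)\Big\}
\]
for $z\in Z_1$, and $\ell((p,c,r),z)=h(p,z)$ otherwise. Each $P_{U,s}$ is convex and $2$-Lipschitz, so $\ell$ is convex and $6$-Lipschitz.

\emph{The trajectory.} We prove by induction that the three groups of rows of $W_t$ are
\begin{equation}\label{eq:rows}
V_t,\qquad\eta\,u_t(S_1)\,\bar x^\top,\qquad\rho_t(S_1)^\top .
\end{equation}
Assume this at time $t$, and let $z\in Z_1$. Its prediction has $c=\eta\alpha u_t(S_1)$, where $\alpha=\ip{\bar x}{x_z}\ge1/2$, and $r=\theta_t(S_1,z)$. The last term of $P_{U,s}$ equals $\frac\delta2\big(r^2-(r-\theta_s(U,z))^2\big)$, which is maximized by $(U,s)=(S_1,t)$. We compare the first two terms.

Suppose $t\ge2$. If $s=t$ and $q_t(U)=q_t(S_1)$, they sum to $\eta\alpha+f_{q_t(S_1)}(p,z)\ge\eta\alpha$. Among these pairs, the last term strictly prefers $U=S_1$. For any other pair, one of $u_s(U),u_{s+1}(U)$ is orthogonal to $c$, and the sum is at most $\eta\alpha/8+\eta/4<\eta\alpha$.

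Suppose $t\le1$, so that $c=0$. The sum is $\eta/4$ for $s\le1$ and at most $\eta/8$ for $s\ge2$. All $P_{U,0}$ are the same constant function and have $\theta_0=0$, while the values $\theta_1(U,z)$ are distinct and nonzero. The last term therefore selects $P_{S_1,t}$ again.

In both cases $P_{S_1,t}$ is positive and strictly larger than every different function in the maximum. So $\ell$ is differentiable at the prediction, with gradient
\[
\big(\nabla h+\nabla f_{q_t(S_1)},\ \ u_t(S_1)-u_{t+1}(S_1),\ \ \delta r-\beta_z\big).
\]
A gradient step now gives \eqref{eq:rows} at time $t+1$. The resulting norm is at most $\frac12+\eta+\frac\eta2<1$, so no projection occurs. Finally, for every $z$ we have $\ell(\overline Wx_z,z)\ge h(\overline Vx_z,z)-\eta/2$ and $\ell(0,z)\le h(0,z)+\eta/4$.
\end{proof}

We apply the theorem in the following form.

\begin{corollary}\label{cor:transform}
Let $0\le X\le1$. Suppose that, with probability at least $1/2$, the sample is admissible and $L_h(\overline V)-L_h(0)\ge X$. Then $\risk(k,n,6\eta,T)\gtrsim X$ for all $k\ge k_0+O(\log(2|Q|T))$.
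\end{corollary}

\begin{proof}
If $\eta>1/4$ or $X\le2\eta$, use Lemma~\ref{lem:basic}. Otherwise run GD with step size $6\eta$ on $\ell/6$, which has the same iterates. Its excess risk is nonnegative, and is at least $X/12$ with probability at least $1/2$.
\end{proof}

Replacing $\eta$ by $\eta/6$ changes the bounds of Lemmas~\ref{lem:short} and~\ref{lem:long} only by constants. It therefore suffices to construct programmed instances.

\section{Lower Bound for Short Runs}\label{sec:short}

In this section we prove Lemma~\ref{lem:short}. We split the examples into $J\approx n/k$ groups and assign a column of the matrix to each. We want column $j$ to hold a codeword of length about $\eta\sqrt{T/J}$ that lists the observed examples of group $j$. The loss can then penalize all the unobserved ones.

The difficulty is that each column receives only a $1/J$ fraction of the gradient. Running an SCO construction in each column separately gives length $\eta\sqrt T/J$, which only recovers the rate $k/n$. Instead, we create the codewords one at a time in a frequently updated column, and move them through levels of $2,4,\dots,J$ columns. A move into level $l$ takes about $2^l$ times longer than a move at the top, but it carries $2^{l-1}$ codewords at once. All levels thus take the same total time. Each move consists of many projections at slowly turning angles, and so it nearly preserves length.

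\begin{proof}[Proof of Lemma~\ref{lem:short}]
By the term $1/\sqrt n$ in Lemma~\ref{lem:basic}, we may assume that $n$ is large and $k\ge\log^5n$. Let $d=\lfloor k/C_0\rfloor$ for a large constant $C_0$. Choose $J=2^H$ with $2n/d\le J<4n/d$, and let $R=200H$. For a large constant $C_1$, set
\[
\lambda=\frac{C_1J\log^5n}T,\qquad A=\frac16\min\Big\{\frac\eta{\sqrt\lambda},\frac1{\sqrt J}\Big\}.
\]
It suffices to prove a lower bound of order $A$. If $\lambda>1$, then $A\le\min\{\eta,1\}$ and Lemma~\ref{lem:basic} applies. So assume $\lambda\le1$.

\emph{Examples.} The feature space has an orthonormal basis consisting of $e_0$ and the vectors $e_{l,j}$, for $0\le l\le H$ and $j\in[2^l]$. For a unit vector $\xi\perp e_0$, let $x(\xi)=(\sqrt3e_0+\xi)/2$. Any two such features have inner product at least $1/2$. With $\varphi_r=\pi r/(2R)$, define $F=2HR+1$ orthonormal sets, which we call \emph{frames}:
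\[
\Xi_0=\{e_{0,1}\},\qquad
\Xi_{l,b,r}=\big\{\sin\varphi_r\,e_{l-1,j}-\cos\varphi_r\,e_{l,\,j+b2^{l-1}}:\ j\in[2^{l-1}]\big\},
\]
for $l\in[H]$, $b\in\{0,1\}$ and $r\in[R]$. With probability $1/2$, an example is a uniform \emph{item} $(j,i)\in[J]\times[d]$, with feature $x(e_{H,j})$. Otherwise it is a \emph{carrier} $(\Xi,\xi,s)$, with feature $x(s\xi)$, where the frame $\Xi$, then $\xi\in\Xi$, and then $s\in\{\pm1\}$ are drawn uniformly. All examples are controlled.

Each carrier has probability $1/(4F|\Xi|)$, so its expected count is at least $d/(16F)\gtrsim\log^3n$. By Chernoff's bound, with probability at least $1/2$ every carrier has empirical frequency at least half its probability. Fix such a sample, and let $I_j=\{i:(j,i)\in S\}$.

\emph{Losses.} Take a codebook $\{u_I:I\subseteq[d]\}$ in dimension $k_0=O(d)$. The base loss is zero on carriers, and on items it is
\[
h(p,(j,i))=\max\Big\{0,\ \max_{I\not\ni i}\ip{u_I}p-\frac A4\Big\}.
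\]
The non-idle instructions are the pairs $(\Xi,a)$ of the forms $(\Xi_{l,b,r},0)$ and $(\Xi_0,\frac rRAu_I)$, with $r\in[R]$. On a carrier $(\Xi,\xi,s)$ of its own frame, the instruction $(\Xi,a)$ is the truncation of $\frac\lambda{2\eta}\|p-sa/2\|^2$. On all other examples it is zero. Since $\log(2|Q|T)=O(d)$, the transformation needs at most $k$ outputs when $C_0$ is large.

\emph{Program.} A \emph{task} repeats one instruction $(\Xi,a)$ for $\lceil64F|\Xi|\log n/\lambda\rceil$ steps. Define recursively:
\begin{itemize}
\item $\mathrm{Fill}(0,j)$ runs the tasks $(\Xi_0,\frac rRAu_{I_{j+1}})$ for $r=1,\dots,R$.
\item For $l\ge1$, $\mathrm{Fill}(l,j)$ does the following for $b=0$ and then for $b=1$: it runs $\mathrm{Fill}(l-1,j+b2^{l-1})$, followed by the tasks $(\Xi_{l,b,r},0)$ for $r=1,\dots,R$.
\end{itemize}
The program runs $\mathrm{Fill}(H,0)$ from time $2$ and is then idle. At each level, the sum of $|\Xi|$ over the tasks is $RJ$. The program therefore ends after $O(F(H+1)RJ\log n/\lambda)=O(J\log^5n/\lambda)$ steps, which is at most $T/8$ when $C_1$ is large.

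\emph{The ideal process.} First replace each task $(\Xi,a)$ by the orthogonal projection onto
\begin{equation}\label{eq:affine}
\{V:\ Ve_0=0\ \text{ and }\ V\xi=a\text{ for all }\xi\in\Xi\}.
\end{equation}
Suppose that a source column and its destination column start at $(g,0)$. After the task with frame $\Xi_{l,b,r}$ they equal $\cos^r(\frac\pi{2R})\,(g\cos\varphi_r,\ g\sin\varphi_r)$, and at $r=R$ the source is zero. By induction, if levels $0,\dots,l$ start at zero, then $\mathrm{Fill}(l,j)$ puts $\cos^{lR}(\frac\pi{2R})Au_{I_{j+i}}$ in column $(l,i)$, leaves the earlier levels at zero, and does not change the later levels. Hence:
\begin{enumerate}[label=(\alph*)]
\item At all times column $0$ is zero, every column has norm at most $A$, and column $(H,j)$ equals $\kappa Au_{I_j}$ for some $\kappa\in[0,1]$.
\item At the end, $\kappa=\cos^{HR}(\frac\pi{2R})\ge1-\pi^2H/(8R)\ge0.9$ for every $j$.
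\item Each task starts with $\|V\xi-a\|\le2A/R$ for all $\xi\in\Xi$.
\end{enumerate}

\emph{The actual process.} We analyze \eqref{eq:prog} without $h$ and without truncation, and check afterwards that neither affects the iterates. During a task, let $w_{\xi,s}$ be the empirical frequency of the carrier $(\Xi,\xi,s)$. Each step multiplies the difference between $V$ and its projection onto \eqref{eq:affine} by $\mathrm{Id}-\lambda\Sigma$ on the right, where
\[
\mathrm{Id}\ \succeq\ \Sigma=\sum_{\xi,s}w_{\xi,s}\,x(s\xi)x(s\xi)^\top\ \succeq\ \frac1{16F|\Xi|}\Big(e_0e_0^\top+\sum_{\xi\in\Xi}\xi\xi^\top\Big).
\]
So each step is nonexpansive, and a whole task shrinks this difference by a factor $n^{-4}$. There are at most $n^2$ tasks, and $|\Xi|\le n$. By (c), the actual and ideal matrices differ at task boundaries by at most $n^2\cdot n^{-4}\cdot2A\sqrt n/R\le A/R$ in Frobenius norm.

Within a task, the vectors $y_0=\sqrt3Ve_0$ and $y_\xi=V\xi-a$ evolve by
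\[
y_0\leftarrow y_0-\frac{3\lambda}4\sum_{\xi,s}w_{\xi,s}(y_0+sy_\xi),\qquad
y_\xi\leftarrow y_\xi-\frac\lambda4\sum_sw_{\xi,s}(y_\xi+sy_0).
\]
These are convex combinations of the vectors $\pm y_0$ and $\pm y_\xi$, so the largest of their norms does not increase. By (c), a task started at the ideal matrix keeps each column within $2A/R$ of its ideal value at the end of that task. By nonexpansiveness, each actual $V_t$ is therefore within $3A/R$, column by column, of a matrix of the ideal process.

\emph{Conclusion.} By (a), we get $\|V_t\|_F\le2A\sqrt{2J}\le1/2$, and $\|V_tx_z\|\le A$ for all $z$. Every untruncated instruction then has value at most $2\lambda A^2/\eta\le\eta/8$ and gradient norm at most $2\lambda A/\eta<1$, so truncation has no effect. Also,
\[
\big\|V_t\,x(e_{H,j})-\tfrac12\kappa_{t,j}Au_{I_j}\big\|\le5A/R\le A/40
\]
for some $\kappa_{t,j}\in[0,1]$, and by (b) we may take $\kappa_{t,j}\ge0.9$ for $t\ge T/8$.

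For an observed item $(j,i)$, every $I\not\ni i$ differs from $I_j$, so $\ip{u_I}p\le A/16+A/40<A/4$. Thus $h$ vanishes near every training prediction, and the sample is admissible. For an unobserved item, $I=I_j$ appears in the maximum. The time average of $\kappa_{t,j}$ is at least $3/4$, so the loss of this item at $\overline V$ is at least $3A/8-A/40-A/4=A/10$. Since $Jd\ge2n$, the unobserved items have total probability at least $1/4$. Hence $L_h(\overline V)\ge A/40$ and $L_h(0)=0$, and Corollary~\ref{cor:transform} completes the proof.
\end{proof}

\section{Lower Bound for Long Runs}\label{sec:long}

In this section we prove Lemma~\ref{lem:long}. The target error can now be as large as $\eta\sqrt T$, so we can afford to create only a single codeword. It carries $O(k)$ bits, far too few to list the sample. On the other hand, linear losses let every example move the matrix by $\eta T/n$. This can record the whole sample, but it is a stable operation, and by itself it causes error only $\eta T/n$.

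We combine the two mechanisms through a hash tree. The stable dynamics compute the hashes inside the tree, and the codeword holds the hash at the root. Each example reads the hashes along its own path, together with their siblings. If two samples have the same root hash and disagree on the example, then a hash collision occurs on its path. We choose a hash whose colliding inputs differ in nearly $k$ positions, which multiplies the margin by nearly $\sqrt k$. The hash must also be sparse, so that a Lipschitz loss can compute it. The next lemma, proved in Appendix~\ref{app:hash}, provides both properties.

\begin{lemma}\label{lem:hash}
Let $w=\lceil\log_2(4n^3)\rceil$ and $d\ge1$. There is $M\in\F_2^{d\times n^3}$ with at most $w$ ones in each column, such that every nonzero vector in its kernel has more than $d/(4w)$ ones.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
By the term $1/\sqrt n$ in Lemma~\ref{lem:basic}, we may assume that $n$ is large and $k\ge B^{12}$. We prove a lower bound of order
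\[
A=\min\Big\{\tfrac1{16}\eta\sqrt T,\ \ B^{-8}\sqrt{k/n}\,\min\{1,\eta T/\sqrt n\}\Big\}.
\]
Let $d=\lfloor k/B^2\rfloor\ge B^9$, take $w$ and $M$ from Lemma~\ref{lem:hash}, and let $H\ge1$ be minimal with $n/B^H\le d/(16w)$. Then $H\le1+\log n/\log B$. By the choice of $B$, each of $w$, $H$ and $\log n$ is $B^{o(1)}$, and $Hw^H\le B^{1+o(1)}\le B^2$. Put $D=HBd$.

\emph{The tree.} Take a complete $B$-ary tree of depth $H$. An \emph{item} is a pair $(j,i)$, where $j$ is a leaf and $i\in[n^3]$. A set $I$ of items assigns a hash in $\F_2^d$ to every node. At a leaf $j$, the hash is $M$ times the indicator vector of $\{i:(j,i)\in I\}$. At an internal node, it is obtained by applying the first $Bd$ columns of $M$ to the concatenated hashes of the children.

Let $\sigma(I)$ be the root hash. The \emph{view} $\pi_j(I)\in\{0,1\}^D$ of a leaf $j$ has $H$ blocks. For $0\le l<H$, block $l$ lists the hashes of the children of the depth-$l$ ancestor of $j$. Modulo $2$, all of these are linear in the indicator vector of $I$. The vector $\pi_{j,i}=\pi_j(\{(j,i)\})$ has at most $Hw^H$ ones, so $\|\pi_{j,i}\|\le B$.

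Call $I$ \emph{sparse} if it has at most $d/(8w)$ items at each leaf. For sparse $I$ and $I'$,
\begin{equation}\label{eq:merkle}
(j,i)\in I\setminus I'\ \text{ and }\ \sigma(I)=\sigma(I')\quad\Longrightarrow\quad\|\pi_j(I)-\pi_j(I')\|_1>\frac d{4w}.
\end{equation}
Indeed, the two hashes at $j$ differ, by Lemma~\ref{lem:hash}. As the root hashes agree, some ancestor of $j$ maps two different inputs to the same hash. The difference of these inputs is a nonzero kernel vector, which proves \eqref{eq:merkle}.

\emph{A convex function that computes parity.} Define
\[
\Phi(a,b)=\tfrac12(a^2+b^2)-\tfrac1{20}\sin b\,\sin^2(\pi a/2).
\]
The Hessian of $\sin b\,\sin^2(\pi a/2)$ has norm at most $\pi^2/2+\pi/2<10$, so $\frac12\mathrm{Id}\preceq\nabla^2\Phi\preceq\frac32\mathrm{Id}$. Since $\Phi$ and $\nabla\Phi$ vanish at the origin, $\Phi\ge0$. Let $b_*\in(0,1/20)$ solve $b_*=\cos(b_*)/20$. For every integer $c$,
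\begin{equation}\label{eq:parity}
\nabla\Phi\big(c,\ b_*(c\bmod2)\big)=(c,0).
\end{equation}
We extend $\Phi$ to pairs of vectors by summing over coordinates.

\emph{Scales.} Let $\nu=1/(2\sqrt H)$ and $\lambda=B^3/T\le1/4$. Define $\gamma$, and then $\tau$, by
\[
A=\nu b_*\gamma\cdot\frac d{4w\sqrt D},\qquad\frac{\eta\tau\nu}{n\gamma}=\lambda .
\]
Write $\gamma'=\nu b_*\gamma$ and $\zeta=\eta T\tau/n=\gamma B^3/\nu$. Then $A=\zeta\sqrt k\,B^{-9/2+o(1)}$, and so
\begin{equation}\label{eq:scales}
\zeta\le AB^5/\sqrt k\le B^{-3}\min\{1/\sqrt n,\ \eta T/n\},\qquad\tau\le B^{-3}.
\end{equation}

\emph{Examples.} The feature space has an orthonormal basis consisting of $e_0$ and a vector $e_v$ for each internal node $v$. With probability $3/4$, an example is a uniform item $(j,i)$ with a uniform sign $s$. Its feature is $\frac{\sqrt3}2e_0+\nu\sum_ve_v$, summed over the $H$ internal ancestors of $j$. These are the controlled examples, and their features have inner products in $[3/4,1]$.

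The other examples are the internal nodes. A node $v$ of depth $l$ has feature $e_v$ and probability $1/(4HB^l)$. Let $N_v$ be its count in the sample, and let $\bar N_v=\E N_v$. By minimality of $H$, we have $\bar N_v\ge d/(64wH)\ge B^8$.

\emph{Losses.} Take a codebook $\{u_\sigma:\sigma\in\F_2^d\}$. A prediction has three parts: $p^{\rm key}$ in the space of this codebook, and $p^{\rm sum},p^{\rm par}\in\R^D$, with blocks $p^{\rm sum}_l,p^{\rm par}_l$. The base loss of a node $v$ of depth $l$ is the truncation of
\[
\frac{\tau\nu\gamma}{\bar N_v}\,\Phi\big(p^{\rm sum}_l/\gamma,\ p^{\rm par}_l/\gamma\big).
\]
The base loss of $(j,i,s)$ is the linear term $-\tau s\ip{\pi_{j,i}}{p^{\rm sum}}$ plus the \emph{penalty} $\max\{0,\max_{I'}G_{j,I'}(p)\}$. Here $I'$ ranges over the sparse sets that do not contain $(j,i)$, and
\begin{equation}\label{eq:penalty}
G_{j,I'}(p)=\ip{u_{\sigma(I')}}{p^{\rm key}}-\frac A4+\frac1{\sqrt D}\big\langle2\pi_j(I')-\mathbf 1,\ p^{\rm par}-\gamma'\pi_j(I')\big\rangle .
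\end{equation}
This base loss is convex and $3$-Lipschitz. The last term in \eqref{eq:penalty} is $1$-Lipschitz, and is nonpositive when $p^{\rm par}\in[0,\gamma']^D$. At $p^{\rm par}=\gamma'\pi_j(I)$ it equals $-\gamma'\|\pi_j(I)-\pi_j(I')\|_1/\sqrt D$.

\emph{Program.} Let $T_1=\lfloor T/B^2\rfloor$ and $T_2=\lfloor T/8\rfloor$. For each $\sigma\in\F_2^d$ there is an instruction that equals
\[
f_\sigma(p)=\frac\eta{16}-\frac A{\eta T_2}\ip{u_\sigma}{p^{\rm key}}
\]
on controlled examples. It is $1$-Lipschitz, since $A\le\eta\sqrt T/16$. From now on, $I$ denotes the set of observed items. The program uses $f_{\sigma(I)}$ at times $T_1\le t<T_1+T_2$, and is idle otherwise. After the transformation, the number of outputs is $2D+O(d)\le k$.

\emph{A good sample.} For an internal node $v$, let $C_v\in\mathbb Z^D$ be the sum of $s\pi_{j,i}$ over the sampled examples $(j,i,s)$ with $j$ below $v$. With probability $1-o(1)$:
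\begin{enumerate}[label=(\alph*)]
\item No item is sampled twice, $I$ is sparse, and at least $2n/3$ examples are controlled.
\item $|N_v/\bar N_v-1|\le B/\sqrt{\bar N_v}\le1/4$ for all $v$.
\item $\|C_v\|\le B^2\sqrt{\bar N_v}$ for all $v$.
\end{enumerate}
A repeated item has probability at most $1/n$. The rest of (a) and (b) follow from Chernoff's bound, which also shows that at most $6H\bar N_v$ items are sampled below each $v$. For (c), condition on the items and apply Hoeffding's inequality to the signs. Except with probability $2n^{-4}$, the square of a given coordinate of $C_v$ is at most $8\log n$ times the number of nonzero summands in it. There are at most $2n^2$ pairs of a node and a coordinate. Summing over the coordinates gives $\|C_v\|^2\le8\log n\cdot6H\bar N_vB^2\le B^4\bar N_v$. Fix a sample that satisfies (a)--(c).

\emph{The trajectory.} We first omit the penalty and the truncation. Let $v$ have depth $l$, and let $c_v$ be block $l$ of $C_v$. By linearity, $c_v\bmod2$ lists the hashes of the children of $v$ under $I$. Let $\gamma\omega_t=\gamma(a_t,b_t)$ consist of block $l$ of the sum rows and block $l$ of the parity rows, in column $v$ of $V_t$. Then $\omega_0=0$ and
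\[
\omega_{t+1}=\omega_t-\lambda\Big(\frac{N_v}{\bar N_v}\nabla\Phi(\omega_t)-(c_v,0)\Big).
\]
By (b) and the Hessian bounds, this map is $(1-\lambda/4)$-Lipschitz. By \eqref{eq:parity}, it moves the point $\omega^\circ=(c_v,b_*(c_v\bmod2))$ by $\lambda|N_v/\bar N_v-1|\,\|c_v\|$. Since $\|\omega^\circ\|\le2\|c_v\|$,
\[
\|\omega_t-\omega^\circ\|\le2e^{-\lambda t/4}\|c_v\|+4\,|N_v/\bar N_v-1|\,\|c_v\| .
\]
Thus $\|\omega_t\|\le5\|c_v\|$ for all $t$. For $t\ge T_1$ we have $\lambda t\ge B/2$, and (b) and (c) give $\|\omega_t-\omega^\circ\|\le5B^3$.

Moreover, every coordinate of $b_t$ stays in $[0,b_*]$. Its update has the form $b\mapsto(1-\lambda')b+\lambda'\chi\cos(b)/20$, with $\lambda'\in[0,1/2]$ and $\chi\in[0,1]$. This map is increasing, is nonnegative at $0$, and is at most $b_*$ at $b_*$.

Only nodes of depth $l$ write to block $l$ of the parity rows, each in its own column. Hence the prediction $p_t$ for any item at a leaf $j$ satisfies
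\begin{equation}\label{eq:par}
p^{\rm par}_t\in[0,\gamma']^D\ \text{ for all }t,\qquad
\|p_t^{\rm par}-\gamma'\pi_j(I)\|\le5\nu\gamma B^3\sqrt H\le\frac A{32}\ \text{ for }t\ge T_1,
\end{equation}
where the last inequality uses $d\ge B^9$. Only the instructions write to the key rows. So
\begin{equation}\label{eq:key}
p_t^{\rm key}=\kappa_t\,\alpha A\,u_{\sigma(I)},\qquad\alpha=\ip{\bar x}{x_z}\in[\tfrac12,1],
\end{equation}
where $\kappa_t\in[0,1]$ equals $0$ for $t\le T_1$ and equals $1$ for $t\ge T/4$.

\emph{Admissibility.} Consider an observed item $(j,i)$ and a sparse set $I'$ that does not contain it. If $t\le T_1$ or $\sigma(I')\ne\sigma(I)$, then \eqref{eq:par} and \eqref{eq:key} give $G_{j,I'}(p_t)\le A/8-A/4<0$. Otherwise \eqref{eq:merkle} applies, and
\[
G_{j,I'}(p_t)\le A-\frac A4-\frac{\gamma'd}{4w\sqrt D}+\frac A{32}=-\frac A4+\frac A{32}<0 .
\]
So the penalty vanishes near every training prediction. The gradient of a node's loss has norm at most $\frac32\tau\nu\|\omega_t\|/\bar N_v<1$, so truncation has no effect either. The trajectory above is therefore that of \eqref{eq:prog}.

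The blocks of the sum rows that are not part of some $\omega_t$ drift linearly. Their norm is at most $\zeta\|C_v\|$ in column $v$, and at most $\zeta\|C_{\rm root}\|$ in column $0$. Also $\gamma\|\omega_t\|\le\zeta\|C_v\|$. By (c) and \eqref{eq:scales},
\[
\|V_t\|_F^2\le A^2+3\zeta^2\sum_v\|C_v\|^2\le A^2+\zeta^2B^4n\le\tfrac14 .
\]
Finally, $|f_\sigma(p_t)-\eta/16|\le A^2/(\eta T_2)\le\eta/16$ for all $\sigma$. This verifies \eqref{eq:adm}.

\emph{Conclusion.} The losses of the nodes are nonnegative, the linear terms have mean zero under $\D$, and $L_h(0)=0$. It remains to bound the penalty from below. Let $(j,i)$ be an unobserved item, and let $\bar p$ be its prediction under $\overline V$. By \eqref{eq:par} and the identity $A=\gamma'\sqrt D/(4wHB)$,
\[
\|\bar p^{\rm par}-\gamma'\pi_j(I)\|\le\frac A{32}+\frac{T_1}T\gamma'\sqrt D\le\frac A{16}.
\]
The set $I'=I$ appears in the penalty of this item, and \eqref{eq:key} gives $G_{j,I}(\bar p)\ge3A/8-A/4-A/16=A/16$. The unobserved items have total probability at least $1/2$. Thus $L_h(\overline V)\ge A/32$, and Corollary~\ref{cor:transform} completes the proof.
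\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Amir et al.(2021)]{akl} I.~Amir, T.~Koren and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem[Amir et al.(2022)]{als} I.~Amir, R.~Livni and N.~Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Bassily et al.(2020)]{bfgt} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem[Burla and Livni(2026)]{bl} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Carmon et al.(2023)]{cly} D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
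\bibitem[Evron et al.(2022)]{evron} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem[Feldman(2016)]{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Gallager(1962)]{gallager} R.~G.~Gallager. Low-density parity-check codes. \emph{IRE Transactions on Information Theory}, 1962.
\bibitem[Lei et al.(2019)]{lei} Y.~Lei, \"U.~Dogan, D.-X.~Zhou and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 2019.
\bibitem[Livni(2024)]{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. \emph{NeurIPS}, 2024.
\bibitem[Magen and Shamir(2023)]{ms} R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
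\bibitem[Maurer(2016)]{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem[Merkle(1987)]{merkle} R.~C.~Merkle. A digital signature based on a conventional encryption function. \emph{CRYPTO}, 1987.
\bibitem[Misra and Sudarshan(1977)]{zeno} B.~Misra and E.~C.~G.~Sudarshan. The Zeno's paradox in quantum theory. \emph{Journal of Mathematical Physics}, 1977.
\bibitem[Schliserman and Koren(2024)]{sk} M.~Schliserman and T.~Koren. Complexity of vector-valued prediction: From linear models to stochastic convex optimization. arXiv preprint, 2024.
\bibitem[Schliserman et al.(2024)]{ssk} M.~Schliserman, U.~Sherman and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

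\subsection{Proof of Upper Bound}

We use the following contraction inequality.

\begin{lemma}[\citealp{maurer}, Corollary 4]\label{lem:maurer}
Let $\mathcal F$ be a class of $\R^k$-valued functions, and let $\phi_1,\dots,\phi_n:\R^k\to\R$ be $1$-Lipschitz. For any points $x_1,\dots,x_n$ and independent uniform signs $s_i,s_{ij}$,
\[
\E\sup_{f\in\mathcal F}\sum_is_i\phi_i(f(x_i))\le\sqrt2\,\E\sup_{f\in\mathcal F}\sum_{i,j}s_{ij}f_j(x_i).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The usual analysis of projected subgradient descent gives $\widehat L(\overline W)-\widehat L(W)\lesssim\eta+1/(\eta T)$ for all $\|W\|_F\le1$. It remains to bound $\E[(L-\widehat L)(\overline W)]$.

Let $W'_0=0$ and $W'_{t+1}=\Pi(W'_t-\eta G'_t)$ be another sequence, with $\|G'_t\|_F\le1$. Suppose that $G'_t$ is within distance $\xi_t$ of a subgradient of $\widehat L$ at $W'_t$. By monotonicity of subgradients, $\delta_t=\|W_t-W'_t\|_F$ satisfies $\delta_{t+1}^2\le\delta_t^2+2\eta\xi_t\delta_t+4\eta^2$. Summing over $t$ and solving for the maximum gives
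\begin{equation}\label{eq:drift}
\max_{t\le T}\delta_t\le2\eta\sqrt T+2\eta\sum_{t<T}\xi_t .
\end{equation}

First, following \citet{bfgt}, let $W'_t$ be GD on the sample with one example redrawn. Then $\xi_t\le2/n$. Exchanging that example with its replacement shows that $\E[(L-\widehat L)(\overline W)]\le2\eta\sqrt T+4\eta T/n$.

Second, following \citet{als}, let $W'_t$ be GD on the population loss, which is deterministic. Now $\xi_t$ is the norm of an average of $n$ independent centered matrices, each of norm at most $2$, so $\E\xi_t^4\lesssim n^{-2}$. Put $r=\min\{1,\eta\sqrt T+\eta T/\sqrt n\}$. By \eqref{eq:drift}, the distance $\delta=\|\overline W-\overline W'\|_F\le2$ satisfies $\E\delta^4\lesssim r^4$. Define
\[
Y(\rho)=\sup_{\|\Delta\|_F\le\rho}\Big[(L-\widehat L)(\overline W'+\Delta)-(L-\widehat L)(\overline W')\Big]\ge0 .
\]
Symmetrization and Lemma~\ref{lem:maurer} give $\E Y(\rho)\le2\sqrt2\,\rho\sqrt{k/n}$. Changing one example changes $Y(\rho)$ by at most $2\rho/n$, so its variance is at most $\rho^2/n$. Thus $\E Y(\rho)^2\le9\rho^2k/n$. Since $(L-\widehat L)(\overline W')$ has mean zero, the Cauchy--Schwarz inequality gives
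\[
\E[(L-\widehat L)(\overline W)]\le\E Y(r)+\sum_{j\ge1}\sqrt{\E Y(2^jr)^2\,\Pr(\delta>2^{j-1}r)}\lesssim r\sqrt{\frac kn}\,\sum_{j\ge0}2^{-j}.\qedhere
\]
\end{proof}

\subsection{Proofs of Elementary Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Take $k=m=1$ and $x=1$.

For $\ell(p)=-gp$ with $g=\min\{1,1/(2\eta T)\}$, all iterates are at most $1/2$. The excess risk is therefore at least $g/2$.

For $\eta<2$, take $\ell(p)=\frac12|p-\eta/8|$. The iterates $W_1,W_2,\dots$ alternate between $\eta/2$ and $0$, so the excess risk is at least $\eta/16$. For $\eta\ge2$, take $\ell(p)=|p-2/3|$. The iterates alternate between $1$ and $-1$, so the excess risk is at least $1/3$.

Finally, take $\ell(p,y)=yp$, where $y\in\{\pm1\}$ has mean $\pm\mu$ and $\mu=1/(4\sqrt n)$. The excess risks in the two cases are $\mu(1\pm\overline W)$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. The two expected excess risks therefore sum to at least $\mu$.
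\end{proof}

\subsection{Optimizing the Step Size}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
If $T>n^2$, the stated expression is $\Theta(1/\sqrt n)$. Lemma~\ref{lem:upper} with $\eta=\sqrt n/T$ and Lemma~\ref{lem:basic} give matching bounds.

Let $T\le n^2$. Then $\Psi$ is the minimum of $\eta\sqrt T$, of $\eta(\sqrt{kT/n}+\sqrt k\,T/n)$, and of $\sqrt{k/n}$. Adding $\eta+1/(\eta T)$ to each and minimizing over $\eta$ gives, up to constants,
\[
T^{-1/4},\qquad T^{-1/2}+\Big(\frac k{nT}\Big)^{1/4}+\Big(\frac k{n^2}\Big)^{1/4},\qquad T^{-1/2}+\sqrt{\frac kn}.
\]
The third is at least a constant times the second, and all three are at least $1/\sqrt n$. The first claim now follows from Theorem~\ref{thm:main}.

For the second claim we may assume $T\le n^2$ and, by monotonicity, $k=B^{18}\le n$. Let hidden constants depend on $C$. Lemma~\ref{lem:basic} gives $\eta\lesssim1/\sqrt n$ and $\eta T\gtrsim\sqrt n$. Hence $T\gtrsim n$, and Lemma~\ref{lem:long} applies. The second term of its minimum is $\Omega(B/\sqrt n)$, so for large $n$ the first term must satisfy $\eta\sqrt T\lesssim1/\sqrt n$. Therefore $T=(\eta T)^2/(\eta\sqrt T)^2\gtrsim n^2$.
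\end{proof}

\section{Proofs of Section~\ref{sec:long}}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let each column, independently, be the sum modulo $2$ of $w$ independent uniform standard basis vectors of $\F_2^d$. Fix $s$ columns, where $1\le s\le d/(4w)$. If they sum to zero, then their $sw$ draws can be split into pairs of equal draws. There are at most $(sw)^{sw/2}$ pairings, and each one consists of equal pairs with probability $d^{-sw/2}$. So these columns sum to zero with probability at most $(sw/d)^{sw/2}\le2^{-sw}$. A union bound over all such sets of columns gives failure probability at most $\sum_{s\ge1}(n^32^{-w})^s\le1/3$.
\end{proof}

\end{document}
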